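# A Short Proof of the Error Bound at Noncritical Multipliers in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang [10] showed that, under a closedness condition and an orthogonality condition, a noncritical multiplier of a nonlinear semidefinite programming (SDP) problem gives an error bound for the $x$-part of the perturbed Karush–Kuhn–Tucker (KKT) system. They also bounded the distance to the multiplier set when a strictly complementary multiplier exists. We give a self-contained proof that uses only linear algebra and calculus. Both bounds come from the stationarity equation and one exact rearrangement of the complementarity equation $XY=0$. No eigenvector perturbation, derivative of the metric projection, cone reduction or regularity theorem is needed. A $2\times2$ example shows that the orthogonality condition must be read as it is used in the proof in [10], which differs by a sign from its printed form.

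## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad G(x)\in S^p_+, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to S^p$ are of class $C^2$, and $S^p_+$ is the positive semidefinite cone in the space $S^p$ of symmetric matrices. An error bound at a KKT point $(\bar x,\bar y)$ concerns nearby solutions $(x,y)$ of a perturbed KKT system. It bounds $\|x-\bar x\|$, and the distance from $y$ to the multiplier set, by a multiple of the perturbation.

For nonlinear programming, Izmailov and Solodov [4, Chapter 1] showed that such a bound holds exactly when $\bar y$ is noncritical. For SDP, Zhang and Zhang proved that noncriticality is always necessary, and that it is sufficient under additional conditions. The latter is their main theorem [10, Theorem 3.3]. Its proof follows Cui, Sun and Toh [3] and rests on several results not proved in [10]:

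- blockwise perturbation estimates for complementary matrices, and metric subregularity of the normal cone mapping, both based on [3];
- the tangent cone formula of Wu, Zhang and Zhang [9], which comes from the directional derivative of the projection onto $S^p_+$;
- Hoffman's lemma and the bounded linear regularity theorem of Bauschke, Borwein and Li [2].

Liu and Pan [5] extended the theorem to $C^2$-cone reducible sets, using the derivative of the projection, calmness of the normal cone mapping and [2]. Mordukhovich and Sarabi [6, Theorems 5.6 and 5.10] used cone reduction to obtain the error bound under different hypotheses, and showed that strict complementarity implies those hypotheses. Recently Zheng and Ding [11] verified the hypotheses of [6] under a joint error bound. They also gave a direct proof of the tangent cone formula.

How much of this theory does the theorem need? We show that it needs only one inclusion of the tangent cone formula, which an explicit curve provides. The reason is that $XY=0$ and $\bar X\bar Y=0$ imply
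$$
\bar X(Y-\bar Y)=-(X-\bar X)Y. \tag{2}
$$
The main difficulty is that the multiplier may move much farther than $x$. For bounded $Y$, however, the right side of (2) is controlled by $X-\bar X$ alone. This identity replaces both the perturbation estimates and the metric subregularity. A single convex combination then replaces linear regularity.

Several ingredients are borrowed. The argument by contradiction, with its splitting of the multiplier increment, is that of [3, 10]. Linearizing the complementarity product is familiar from interior-point methods [1]. Lemma 2.1 is known from [9], and our proof is a variant of that of [11, Proposition 2.1]. Restoring feasibility by moving toward a Slater point goes back to Robinson [7].

Section 2 fixes notation and constructs the curve. Section 3 proves the main theorem and the necessity of noncriticality, with two examples. Section 4 treats strict complementarity, and Section 5 concludes.

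## 2 Preliminaries

Matrices carry the trace inner product and the Frobenius norm. A vector $v$ belongs to the tangent cone $T(z;\Omega)$ if $z+t_kv_k\in\Omega$ for some $t_k\downarrow0$ and $v_k\to v$ (see [8, Chapter 6]).

For $X\succeq0\succeq Y$ we have $\langle X,Y\rangle=-\|X^{1/2}(-Y)^{1/2}\|^2$, so $\langle X,Y\rangle=0$ if and only if $XY=0$. The graph of the normal cone mapping of $S^p_+$ is therefore the closed cone
$$
\Omega=\{(X,Y)\in S^p\times S^p: X\succeq0,\ Y\preceq0,\ XY=0\}.
$$

Fix $(\bar X,\bar y)\in\Omega$. These matrices commute, so in a suitable orthonormal basis
$$
\bar X=\operatorname{Diag}(D_\alpha,0_\beta,0_\gamma),\qquad 
\bar y=\operatorname{Diag}(0_\alpha,0_\beta,D_\gamma),\qquad D_\alpha\succ0,\quad D_\gamma\prec0 .
$$
We work in this basis and omit empty blocks. For $V\in S^p$, the equation $\bar XV=0$ says that the rows and columns of $V$ indexed by $\alpha$ vanish. The critical cones of $S^p_+$ and $S^p_-$ at this pair, and the polar of the first, are
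$$
\begin{aligned}
C_+&=\{U\in S^p: U_{\beta\beta}\succeq0,\ U_{\beta\gamma}=0,\ U_{\gamma\gamma}=0\},\\
C_-&=\{V\in S^p: V_{\beta\beta}\preceq0,\ V_{\alpha\alpha}=0,\ V_{\alpha\beta}=0\},\\
\mathcal K=C_+^\circ&=\{V\in S^p: V_{\beta\beta}\preceq0,\ \bar XV=0\}.
\end{aligned}
$$

**Lemma 2.1.** *Let $U,V\in S^p$ satisfy $\bar XV+U\bar y=0$ and $U_{\beta\beta}\succeq0\succeq V_{\beta\beta}$. Then $U\in C_+$ and $V\in C_-$. If also $\langle U_{\beta\beta},V_{\beta\beta}\rangle=0$, then $(U,V)\in T((\bar X,\bar y);\Omega)$.*

**Proof.** In blocks, $\bar XV+U\bar y=0$ reads
$$
V_{\alpha\alpha}=0,\quad V_{\alpha\beta}=0,\quad U_{\beta\gamma}=0,\quad U_{\gamma\gamma}=0,\quad D_\alpha V_{\alpha\gamma}+U_{\alpha\gamma}D_\gamma=0 .
$$
This gives the first claim. It also shows that, for
$$
B=\begin{bmatrix}0&D_\alpha^{-1}U_{\alpha\beta}&D_\alpha^{-1}U_{\alpha\gamma}\\0&0&-V_{\beta\gamma}D_\gamma^{-1}\\0&0&0\end{bmatrix},
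$$
the matrices $\bar XB$ and $-B\bar y$ are the strictly upper block triangular parts of $U$ and $V$. Put $M_t=I+tB$ and
$$
\begin{aligned}
X_t&=M_t^T\operatorname{Diag}(D_\alpha+tU_{\alpha\alpha},\ tU_{\beta\beta},\ 0)\,M_t,\\
Y_t&=M_t^{-1}\operatorname{Diag}(0,\ tV_{\beta\beta},\ D_\gamma+tV_{\gamma\gamma})\,M_t^{-T}.
\end{aligned}
$$
Then $(X_t,Y_t)=(\bar X,\bar y)+t(U,V)+O(t^2)$. If $\langle U_{\beta\beta},V_{\beta\beta}\rangle=0$, then $U_{\beta\beta}V_{\beta\beta}=0$, so $(X_t,Y_t)\in\Omega$ for small $t>0$. $\square$

## 3 Noncritical multipliers and error bounds

Let $L(x,y)=f(x)+\langle y,G(x)\rangle$. For $(p_1,p_2)\in\mathbb R^n\times S^p$, the canonically perturbed KKT system of (1) has the solution set
$$
S_{\rm KKT}(p_1,p_2)=\{(x,y):\nabla_xL(x,y)=p_1,\ (G(x)+p_2,\,y)\in\Omega\}.
$$
Fix $(\bar x,\bar y)\in S_{\rm KKT}(0,0)$. We write
$$
\bar X=G(\bar x),\qquad A=G'(\bar x),\qquad H=\nabla^2_{xx}L(\bar x,\bar y),
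$$
and use the notation of Section 2. The multiplier set is
$$
\Lambda(\bar x)=\{w\in\mathcal E:w\preceq0\},\qquad\text{where}\quad 
\mathcal E=\bar y+\{V\in S^p:A^*V=0,\ \bar XV=0\}.
$$
We consider the two estimates
$$
\|x-\bar x\|\le\kappa(\|p_1\|+\|p_2\|), \tag{3}
$$
$$
\operatorname{dist}(y,\Lambda(\bar x))\le\kappa(\|p_1\|+\|p_2\|). \tag{4}
$$
Either one *holds locally* if, for some $\kappa,\varepsilon>0$, it is valid for all $(p_1,p_2)$ near zero and all $(x,y)\in S_{\rm KKT}(p_1,p_2)\cap\mathbb B_\varepsilon(\bar x,\bar y)$.

**Definition 3.1** (noncritical multipliers). The multiplier $\bar y$ is *noncritical* if every solution $(\xi,\eta)\in\mathbb R^n\times S^p$ of
$$
H\xi+A^*\eta=0,\qquad (A\xi,\eta)\in T((\bar X,\bar y);\Omega) \tag{5}
$$
has $\xi=0$.

This is [10, Definition 3.2] with the definition of the graphical derivative written out. Necessity of noncriticality follows at once.

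**Theorem 3.1** ([10, Theorem 3.2]). *If (3) holds locally, then $\bar y$ is noncritical.*

**Proof.** Let $(\xi,\eta)$ solve (5). Choose $t_k\downarrow0$ and $(X_k,y_k)\in\Omega$ with $(X_k,y_k)=(\bar X,\bar y)+t_k(A\xi,\eta)+o(t_k)$, and put $x_k=\bar x+t_k\xi$. Then $(x_k,y_k)\in S_{\rm KKT}(p_{1k},p_{2k})$, where $p_{1k}=\nabla_xL(x_k,y_k)$ and $p_{2k}=X_k-G(x_k)$ are both $o(t_k)$. By (3), $t_k\|\xi\|=o(t_k)$, so $\xi=0$. $\square$

The converse is known to fail in general (see [5, 6]). The next two examples will explain the hypotheses of the main theorem, and are not used in its proof. In both, $\bar x=0$ and $\bar X=\bar y=0$. Thus $\beta=\{1,2\}$, $C_+=S^2_+$, $C_-=\mathcal K=S^2_-$, and the tangent cone in (5) is $\Omega$. For $s\downarrow0$ put
$$
y_s=-s\begin{bmatrix}s^2&s\\s&1\end{bmatrix}.
$$

**Example 3.1.** Let $f(x)=x^2/2$ and $G(x)=\operatorname{Diag}(x,0)$ for $x\in\mathbb R$. System (5) gives $\xi+\eta_{11}=0$ and $\xi\eta_{11}=0$, so $\bar y$ is noncritical. Take
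$$
x_s=s^3,\qquad p_2=\begin{bmatrix}0&-s^4\\-s^4&s^5\end{bmatrix},\qquad\text{so that}\quad G(x_s)+p_2=s^3\begin{bmatrix}1&-s\\-s&s^2\end{bmatrix}.
$$
Then $(x_s,y_s)\in S_{\rm KKT}(0,p_2)$ and $\|p_2\|=O(s^4)$. Hence (3) fails.

**Example 3.2.** Let
$$
f(x)=x_2x_3-\tfrac12x_1^2,\qquad G(x)=\begin{bmatrix}x_1&x_2\\x_2&0\end{bmatrix},\qquad x\in\mathbb R^3 .
$$
The equation $H\xi+A^*\eta=0$ means $\xi=(\eta_{11},0,-2\eta_{12})$. If also $A\xi\succeq0\succeq\eta$, then $\eta_{11}=0$, hence $\eta_{12}=0$ and $\xi=0$. So $\bar y$ is noncritical. But $((0,0,2s^2),y_s)\in S_{\rm KKT}((-s^3,0,0),0)$, and (3) fails.

The following lemma yields both error bounds. Its remainders are small relative to $\|x-\bar x\|$, however slowly $y$ approaches $\bar y$.

**Lemma 3.1.** *Let $(x,y)\in S_{\rm KKT}(p_1,p_2)$ and $d=x-\bar x$. As $(x,y)\to(\bar x,\bar y)$,*
$$
\begin{aligned}
A^*(y-\bar y)&=-Hd+p_1+o(\|d\|),\\
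\bar X(y-\bar y)&=-(Ad)\,\bar y-p_2\,y+o(\|d\|).
\end{aligned}\tag{6}
$$

**Proof.** Since $\nabla_xL(\bar x,\bar y)=0$,
$$
A^*(y-\bar y)=\nabla_xL(\bar x,y)=p_1-\int_0^1\nabla^2_{xx}L(\bar x+\tau d,y)\,d\;\mathrm d\tau ,
$$
and the Hessian tends to $H$ uniformly in $\tau$. The second line is (2) with $Y=y$, $\bar Y=\bar y$ and $X=G(x)+p_2$, because $X-\bar X=Ad+p_2+o(\|d\|)$ and $(Ad)(y-\bar y)=o(\|d\|)$. $\square$

**Theorem 3.2** (error bounds from noncriticality, [10, Theorem 3.3]). *Let $\bar y$ be noncritical, and suppose that*

*(i) $A^*\mathcal K$ is closed;*

*(ii) $\langle(A\xi)_{\beta\beta},\eta_{\beta\beta}\rangle=0$ whenever $H\xi+A^*\eta=0$, $A\xi\in C_+$ and $\eta\in C_-$.*

*Then (3) holds locally. If moreover*
$$
\operatorname{rank}\bar X+\operatorname{rank}\hat y=p\quad\text{for some }\hat y\in\Lambda(\bar x), \tag{7}
$$
*then (4) holds locally as well.*

**Proof.** *The bound for $x$.* If (3) does not hold locally, there are $(x_k,y_k)\in S_{\rm KKT}(p_{1k},p_{2k})$ converging to $(\bar x,\bar y)$ with
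$$
t_k:=\|x_k-\bar x\|>k(\|p_{1k}\|+\|p_{2k}\|).
$$
Along a subsequence, $(x_k-\bar x)/t_k\to\xi\neq0$. Put $\eta_k=(y_k-\bar y)/t_k$, which may be unbounded. Dividing (6) by $t_k$ gives
$$
A^*\eta_k\to-H\xi,\qquad \bar X\eta_k\to-(A\xi)\,\bar y. \tag{8}
$$
The $\beta\beta$ blocks of $\bar X$ and $\bar y$ vanish, so
$$
(A\xi)_{\beta\beta}=\lim_k\,(G(x_k)+p_{2k})_{\beta\beta}/t_k\succeq0,\qquad(\eta_k)_{\beta\beta}\preceq0 .
$$

Write $\eta_k=\eta_k'+\eta_k''$, where $\eta_k'$ agrees with $\eta_k$ in the rows and columns indexed by $\alpha$ and is zero elsewhere. Then $\eta_k''\in\mathcal K$. Since $D_\alpha$ is invertible and $\eta_k$ is symmetric, the second limit in (8) shows that $\eta_k'$ converges, say to $\eta'$. By the first limit, $A^*\eta_k''$ converges too. By (i), its limit is $A^*\eta''$ for some $\eta''\in\mathcal K$. Thus $\eta=\eta'+\eta''$ satisfies
$$
H\xi+A^*\eta=0,\qquad \bar X\eta+(A\xi)\,\bar y=0,\qquad \eta_{\beta\beta}\preceq0 .
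$$
The first part of Lemma 2.1 gives $A\xi\in C_+$ and $\eta\in C_-$, so (ii) applies. By the second part, $(\xi,\eta)$ solves (5). This contradicts noncriticality.

*The bound for $y$.* Let $(p_1,p_2)$ be small and let $(x,y)\in S_{\rm KKT}(p_1,p_2)$ be near $(\bar x,\bar y)$. Let $w$ be the orthogonal projection of $y$ onto the affine space $\mathcal E$, and put $\delta=\|y-w\|$. The linear map $V\mapsto(A^*V,\bar XV)$ is bounded below on the orthogonal complement of its kernel. Hence (6) and (3) give
$$
\delta=O\big(\|A^*(y-\bar y)\|+\|\bar X(y-\bar y)\|\big)=O(\|p_1\|+\|p_2\|).
$$

Every matrix in $\mathcal E$ vanishes outside the principal block indexed by $\beta\cup\gamma$. By (7), $\hat y\preceq-\mu I$ on this block for some $\mu>0$. Also $w\preceq y+\delta I\preceq\delta I$. Therefore
$$
z=\frac{\mu w+\delta\hat y}{\mu+\delta}
$$
lies in $\mathcal E$ and is negative semidefinite, that is, $z\in\Lambda(\bar x)$. Finally,
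$$
\|y-z\|\le\delta\,(1+\|y-\hat y\|/\mu)=O(\|p_1\|+\|p_2\|).\qquad\square
$$

**Remark 3.1** (the statement in [10]). Theorem 3.2 corrects two misprints. First, [10] writes $\operatorname{rank}(\bar x)$ for $\operatorname{rank}G(\bar x)$.

Second, the equality in (ii) is printed there as $\langle\Pi_{\mathcal K}(A\xi),\Pi_{\mathcal K}\eta\rangle=0$, where $\Pi_{\mathcal K}$ is the metric projection. The proof in [10] identifies this inner product with $\langle(A\xi)_{\beta\beta},\eta_{\beta\beta}\rangle$, so our (ii) is exactly the hypothesis used there. The correct projection form needs a minus sign, since for $A\xi\in C_+$ and $\eta\in C_-$,
$$
\Pi_{\mathcal K}(A\xi)=0,\qquad 
\langle\Pi_{\mathcal K}(-A\xi),\Pi_{\mathcal K}\eta\rangle=-\langle(A\xi)_{\beta\beta},\eta_{\beta\beta}\rangle .
$$
Read literally, the printed condition always holds. The assertion about (3) would then be false, because in Example 3.1 the set $A^*\mathcal K=(-\infty,0]$ is closed. Condition (i) cannot be dropped either, because Example 3.2 satisfies (ii).

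## 4 The error bound under strict complementarity

Under (7) the reading of (ii) does not matter, because (i) and (ii) hold automatically. We thus recover the SDP case of the equivalence in [6, Theorem 5.10]. The removal of (i) also appears in [5].

**Corollary 4.1.** *Assume (7). Then $\bar y$ is noncritical if and only if (3) and (4) hold locally.*

**Proof.** By Theorems 3.1 and 3.2, it suffices to verify (i) and (ii). The matrix $E=\hat y-\bar y$ satisfies $A^*E=0$, $\bar XE=0$ and $E_{\beta\beta}\prec0$.

If $V\in S^p$ and $\bar XV=0$, then $V+sE\in\mathcal K$ for large $s$. So $A^*\mathcal K=A^*\{V\in S^p:\bar XV=0\}$ is a subspace, which gives (i).

If $A\xi\in C_+$, then $0=\langle A\xi,E\rangle=\langle(A\xi)_{\beta\beta},E_{\beta\beta}\rangle$. This forces $(A\xi)_{\beta\beta}=0$, which gives (ii). $\square$

## 5 Conclusion

Both error bounds of Zhang and Zhang follow from the two expansions in (6). If the bound for $x$ fails, dividing them by $\|x-\bar x\|$ produces a solution of (5) with $\xi\ne0$. Taking norms in them bounds the distance from $y$ to an affine space, and a convex combination with a strictly complementary multiplier then reaches the multiplier set. The argument relies on the matrix product in (2), so it does not replace the results of [5, 6] for general reducible sets.

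## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.* 8 (1998), 746–768.

[2] H. H. Bauschke, J. M. Borwein and W. Li. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. *Math. Program.* 86 (1999), 135–160.

[3] Y. Cui, D. Sun and K.-C. Toh. On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions. arXiv:1610.00875, 2016.

[4] A. F. Izmailov and M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, 2014.

[5] Y. Liu and S. Pan. Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions. arXiv:1802.01277, 2018.

[6] B. S. Mordukhovich and M. E. Sarabi. Criticality of Lagrange multipliers in variational systems. arXiv:1808.03802, 2018.

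[7] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13 (1975), 271–273.

[8] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[9] J. Wu, L. Zhang and Y. Zhang. Mathematical programs with semidefinite cone complementarity constraints: constraint qualifications and optimality conditions. *Set-Valued Var. Anal.* 22 (2014), 155–187.

[10] T. Zhang and L. Zhang. Critical multipliers in semidefinite programming. arXiv:1801.02218, January 2018.

[11] X. Zheng and C. Ding. Joint error bounds and quadratic growth in nonlinear semidefinite programming. arXiv:2612.26632, 2026.
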